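# The Exact Monte Carlo Error of Function Emulation for Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function emulation for doubly intractable distributions starts from an importance sampling estimate of the normalising function, computed at every parameter value from the same $N$ simulated data sets. We determine the total variation error that this estimate causes in the posterior, for $p$-parameter exponential families in the large-data regime. The error is not of order $N^{-1/2}$. When the simulations are run at the maximum likelihood estimate, it is asymptotic to an explicit universal constant times $(\log N)^{p/2}/\sqrt N$. With umbrella sampling, the rate $N^{-1/2}$ holds if and only if the maximum likelihood estimate is interior to the convex hull of the reference points. We show that no emulator built from the same simulations can improve the constant over all models in this regime. For growing $p$, the error falls from one to zero at $\log N=p/2+O(\sqrt p)$, and we find the profile of this transition.

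*Keywords: doubly intractable distributions; importance sampling; umbrella sampling; total variation; random energy model*

## 1 Introduction

Exponential random graph models, autologistic models and Strauss processes are specified through an unnormalised density $h(\mathbf x|\theta)$ whose integral $Z(\theta)$ cannot be computed. With prior density $\rho$, the posterior is

$$\pi(\theta|\mathbf x)\propto \rho(\theta)\,h(\mathbf x|\theta)/Z(\theta).\tag{1}$$

Auxiliary variable algorithms (Møller et al., 2006; Murray et al., 2006) avoid evaluating $Z$, but simulate a data set at each iteration. Park and Haran (2018) run all simulations in advance. They draw $N$ data sets at one reference value $\tilde\theta$ near the maximum likelihood estimate (MLE). They then estimate $\log Z$ at $d$ particles by importance sampling, and interpolate with a Gaussian process. Their error bound has a term $\epsilon(N)$ for the first stage and a term $\epsilon(d)$ for the second, and they regard the rates as problem-specific.

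For a fixed model with bounded importance weights, the first-stage error is $O_P(N^{-1/2})$. However, the bound on the weights typically grows exponentially with the size of the data, and the method is intended for large data sets. We therefore ask what the first-stage error is when the data set is large, and how it depends on where the simulations are run.

In this regime the answer does not depend on the model. It depends on $N$, on $p$, and on the position of the reference points relative to the MLE, measured in standard errors. No single reference point gives the rate $N^{-1/2}$. That rate requires $p+1$ of them.

Section 2 reviews related work. Section 3 gives the general error formula and shows that it cannot be improved. Section 4 applies it to the usual choices of reference and treats growing dimension. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Existing Error Analyses

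### 2.1 Monte Carlo Likelihoods

Reusing one sample at every parameter value goes back to Geyer and Thompson (1992). Geyer (1994) proves convergence of the resulting likelihood and asymptotic normality of its maximiser for a fixed model. Alquier et al. (2016) and Boland et al. (2018) give upper bounds on posterior error by perturbing Markov kernels. Heinzel and Vitale (2025) assess it through the variance of the estimated log-likelihood.

Umbrella sampling (Torrie and Valleau, 1977), which Park and Haran mention as a more robust option, replaces the single reference by a mixture. Thiede et al. (2016) and Lee et al. (2026) analyse its error as a sampling method. We know of no earlier result giving the exact order or constant of the posterior error in the large-data regime.

### 2.2 Sums of Random Exponentials

Much more is known at a single parameter value. Chatterjee and Diaconis (2018) show that the required sample size is roughly the exponential of a Kullback–Leibler divergence. Block and Shetty (2026) characterise the cost of estimating one normalising constant to a given accuracy.

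With Gaussian statistics, the importance sampling sum is the partition function of the random energy model (Derrida, 1981). Its central limit theorem fails beyond half the critical inverse temperature (Bovier et al., 2002; see also Ben Arous et al., 2005, and Kabluchko and Klimovsky, 2014). The radius $R$ below is that threshold, and we borrow the truncation of extreme draws from this literature. We also borrow, from the $L_1$ theory of kernel density estimation, the combination of a pointwise normal approximation with a concentration inequality (Devroye and Györfi, 1985; Devroye, 1991).

The posterior raises a further difficulty. It involves the reciprocal of the sum, integrated over all parameter values, including those where the sum is far too small.

## 3 The Error of Function Emulation

### 3.1 Outline

The following informal account explains the result. Let $u$ be the parameter, measured in standard errors from the MLE, and suppose that we simulate at $u=0$.

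*Step 1.* The relative standard deviation of the importance sampling estimate is about $e^{|u|^2/2}/\sqrt N$.

*Step 2.* The posterior density is proportional to about $e^{-|u|^2/2}$. The two exponentials cancel, so every unit of parameter volume contributes equally to the error, however little posterior mass it has.

*Step 3.* The variance at $u$ comes from simulated statistics near $2u$, and $N$ draws reach only to radius $\sqrt{2\log N}$. The contributions therefore stop at

$$R=\sqrt{\tfrac12\log N}.$$

### 3.2 The First-Stage Posterior

Let $h(\mathbf y|\theta)=h_0(\mathbf y)\exp\{\theta\cdot S(\mathbf y)\}$ with $\theta\in\mathbb R^p$. Choose a centre $\hat\theta$ and a positive definite matrix $V$, normally the MLE and the observed information. Put

$$u=V^{1/2}(\theta-\hat\theta),\qquad s=V^{-1/2}\{S(\mathbf y)-S(\mathbf x)\}.$$

Let $\mu$ be the law of $s$ when $\mathbf y$ is simulated at $\hat\theta$. From now on we work in these coordinates, where (1) becomes

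$$\pi(u)\propto\rho(u)/Z(u),\qquad Z(u)=\int e^{u\cdot s}\mu(ds).$$

Given reference points $a_1,\dots,a_m$ and weights $c_j>0$, let $q(s)=\sum_jc_je^{a_j\cdot s}$, scaled so that $\int q\,d\mu=1$. Draw $s_1,\dots,s_N$ independently from $q\mu$, and set

$$\hat Z(u)=\frac1N\sum_{l=1}^N\frac{e^{u\cdot s_l}}{q(s_l)},\qquad \hat\pi(u)\propto\frac{\rho(u)}{\hat Z(u)},\qquad \varepsilon_N=\|\hat\pi-\pi\|_{TV}=\frac12\int|\hat\pi-\pi|.\tag{2}$$

If $\hat\pi$ is improper, set $\varepsilon_N=1$. Only the ratios of the $c_j$ are needed to compute $\hat\pi$. The case $m=1$ is the first stage of Park and Haran's algorithms, and $m>1$ is umbrella sampling.

### 3.3 Theoretical Results

Limits are taken as $N\to\infty$. The model, the observed data and the references may all depend on $N$. Probabilities refer to the simulations.

**Assumption 1.** For every fixed $A$, $\log Z(u)-|u|^2/2\to0$ uniformly on $|u|\le A\sqrt{p+\log N}$.

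**Assumption 2.** The prior can be scaled so that $\rho$ is uniformly bounded and $\rho\to1$ uniformly on the same balls.

**Assumption 3.** The number $m$ is fixed, $|a_j|\le\alpha$ for a fixed $\alpha$, and the $c_j$ are bounded away from $0$ and $\infty$.

Assumption 1 says that the log-likelihood is locally quadratic. For example, fix $p$ and let $n$ be the size of the data. Suppose that the information at the MLE has eigenvalues of order $n$, and that third derivatives of the log-likelihood are $O(n)$ in a fixed neighbourhood. The remainder is then $O(|u|^3/\sqrt n)$, so Assumption 1 holds whenever $\log N=o(n^{1/3})$. This includes every polynomial simulation budget. Neither independent observations nor continuous statistics are required.

Let $\varphi$ be the standard normal density on $\mathbb R^p$. Let $T$ be the union of the closed balls of radius $2R$ about the $a_j$. Define

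$$v(u)=q(2u)^{-1/2},\qquad J=\int_{|u|\le R}v(u)\,du,$$

$$\sigma(u)^2=\int_T\frac{\varphi(s-2u)}{q(s)}\,ds,\qquad I=\int_{\mathbb R^p}\sigma(u)\,du .$$

We write $\asymp$ when a ratio and its reciprocal are bounded, and $\asymp_P$ when they are bounded in probability.

**Theorem 1.** *Fix $p$ and suppose that Assumptions 1–3 hold.*

*(a) $I\asymp J$ and $\varepsilon_N\asymp_P J/\sqrt N$.*

*(b) If in addition*

$$\max_{|u|\le R}v(u)=o(J),\tag{3}$$

*then $\varepsilon_N/\bar\varepsilon_N\to1$ in probability, where*

$$\bar\varepsilon_N=(2\pi)^{-(p+1)/2}\,I/\sqrt N .$$

Condition (3) says that the error is spread over a growing volume. Its size is then asymptotically deterministic.

If the Gaussian process stage reproduces $\hat\pi$ to within $o_P(\bar\varepsilon_N)$, Theorem 1 also describes the emulated posterior. One might hope that smoothing, through a nugget or otherwise, would do better than reproducing $\hat\pi$. The next result rules this out over the class of models considered. A *rule* is any map from the draws to a density $\tilde\pi$. It may depend on $N$, the $a_j$ and the ratios of the $c_j$, but not otherwise on $\mu$.

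**Theorem 2.** *Fix $p$, take a flat prior, and let the references satisfy Assumption 3 and (3). For every $\gamma>0$ and every rule, there is a sequence of models satisfying Assumption 1 along which*

$$\liminf_{N\to\infty} P\{\|\tilde\pi-\pi\|_{TV}\ge(1-\gamma)\bar\varepsilon_N\}>0 .$$

Thus $\bar\varepsilon_N$, including its constant, is the minimax error for these simulations. Theorems 1 and 2 are proved in Appendices A and B.

## 4 Applications

Assumptions 1–3 hold throughout this section, and $\Phi$ is the standard normal distribution function. The dimension is fixed in Sections 4.1 and 4.2.

### 4.1 A Single Reference Point

**Corollary 1.** *Let $m=1$ and $\delta=|a_1|$.*

*(a) If $\delta=o(1/R)$, in particular if the reference is the centre, then*

$$\frac{\sqrt N\,\varepsilon_N}{(\log N)^{p/2}}\ \xrightarrow{P}\ \frac1{\sqrt{2\pi}\;2^p\,\Gamma(1+p/2)} .$$

*(b) If $p\ge2$ and $\delta$ is bounded away from zero, then*

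$$\varepsilon_N=\{1+o_P(1)\}\,\frac{e^{\delta R-\delta^2/2}}{2\pi\sqrt N}\Big(\frac R\delta\Big)^{(p-1)/2}\int_{-\infty}^\infty e^{\delta x}\sqrt{\Phi(-2x)}\,dx .$$

Park and Haran suggest the maximum pseudolikelihood estimate as one possible reference. An estimator that converges at the usual rate but is inefficient typically lies a distance of order one standard error from the MLE. Part (b) then applies, and the factor $e^{\delta R}$ exceeds every power of $\log N$.

### 4.2 Umbrella Sampling

**Corollary 2.** *Fix the reference points, and let $H$ be their convex hull. Let $a^*$ be the point of $H$ nearest the origin and put $\delta=|a^*|$. Let $k$ be the dimension of the smallest face of $H$ containing $a^*$, where $H$ counts as a face of itself. Then*

$$\sqrt N\,\varepsilon_N\asymp_P\begin{cases}(\log N)^{(p-k)/2},&\delta=0,\\[2pt](\log N)^{(p-k-1)/4}\exp\big(\delta\sqrt{\tfrac12\log N}\big),&\delta>0.\end{cases}$$

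*In particular, $\varepsilon_N=O_P(N^{-1/2})$ if and only if the origin is interior to $H$.*

The references need not cover the posterior. The vertices of any fixed simplex around the MLE restore the rate $N^{-1/2}$, however little posterior mass the simplex contains. No set of $p$ references does so.

### 4.3 Computational Complexity

We now let the number of parameters grow.

**Theorem 3.** *Let $m=1$, $a_1=0$ and $p\to\infty$. Suppose that $\sqrt{2\log N}-\sqrt p\to t\in[-\infty,\infty]$. Then $\varepsilon_N\to\Psi(t)$ in probability, where $\Psi(-\infty)=1$, $\Psi(\infty)=0$, and for finite $t$,*

$$\Psi(t)=\frac12\,E\left|1-\frac{1/\Phi(t-\xi)}{E\{1/\Phi(t-\xi)\}}\right|,\qquad \xi\sim\mathcal N(0,\tfrac12).$$

For finite $t$, the condition reads $\log N=p/2+t\sqrt p+o(\sqrt p)$. Park and Haran note that the number of particles must grow exponentially with dimension. Theorem 3 gives a separate cost: even with perfect interpolation and a reference at the MLE, about $e^{p/2}$ simulations are necessary and sufficient. The pointwise result of Chatterjee and Diaconis (2018) suggests this location. The profile, and sufficiency for the normalised posterior, require control of $1/\hat Z$ over the whole space.

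## 5 Discussion

For large data sets, the first-stage error of function emulation follows a universal law. With one reference point it is larger than the Monte Carlo rate. The remedy lies in the simulation design, which should surround the MLE.

The results have several limits. They concern exponential families and independent exact draws, so they do not cover Park and Haran's attraction–repulsion process or the error from short inner Markov chains. Theorem 2 is a worst-case statement under Assumption 1, and further knowledge can help. For example, if $\mu$ is known to be exactly Gaussian, fitting its mean and covariance gives the rate $N^{-1/2}$. Finally, $R$ is only about $1.9$ at $N=1000$, so the limiting constants should not be read as accurate predictions at that sample size.

# Appendix

## A Proof of Theorem 1

Put $b=2R$, so that $N=e^{b^2/2}$. Put $r(s)=\min_j|s-a_j|$, so that $T=\{r\le b\}$. Let

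$$D=\{u:|u|\le3b/4\},\qquad K=\{s:|s|_\infty\le2b\}.$$

Positive constants $c,C$ do not depend on $N$, and all statements are for large $N$.

### A.1 Preliminary Bounds

Define

$$\lambda(ds)=\frac{\mu(ds)}{\varphi(s)},\qquad \kappa(s)=\{Nq(s)\varphi(s)\}^{-1/2},\qquad F_u(s)=\Big\{\frac{\varphi(s-2u)}{q(s)}\Big\}^{1/2}.$$

The scaled error $X(u)=\sqrt Ne^{-|u|^2}\{\hat Z(u)-Z(u)\}$ equals $\sum_l\kappa(s_l)F_u(s_l)$ minus its mean. Since $Nq\,d\mu=\kappa^{-2}d\lambda$, for any Borel set $B$ and $i=1,2,3$,

$$N\,E\{(\kappa F_u)^i(s_1);\,s_1\in B\}=\int_B\kappa^{i-2}F_u^i\,d\lambda.\tag{4}$$

Assumption 3 gives $q\varphi\asymp e^{-r^2/2}$, so $\kappa\asymp e^{(r^2-b^2)/4}$. Hence

$$\kappa\le Ce^{-b|r-b|/4}\ \text{ on }T,\qquad \kappa^{-1}\le Ce^{-b|r-b|/2}\ \text{ off }T.\tag{5}$$

The function $\log v$ is $\alpha$-Lipschitz and $v(0)\asymp1$, so $c\le J\le e^{Cb}$. Dilation by $1+M/R$ shows that, for $M\ge0$ and $i=1,2$,

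$$\int_{|u|\le R+M}v^i\le e^{CM}\int_{|u|\le R}v^i.\tag{6}$$

Put $\omega(u)=v(u)\exp\{-\tfrac34(|u|-R)_+^2\}$. Summing (6) over unit shells gives

$$\int\omega\le CJ,\qquad\int_{|u|>R+M}\omega\le Ce^{-M}J.\tag{7}$$

Because $\log q$ is also $\alpha$-Lipschitz,

$$F_u(s)+|\nabla_sF_u(s)|\le Cv(u)\,e^{-|s-2u|^2/5-|s-2u|}.\tag{8}$$

Write $x=(|u|-R)_+$ and $y=(r(s)-b)_+$. Then $|s-2u|\ge2x-\alpha-y$, and so

$$|s-2u|^2\ge4x|s-2u|-4x^2\ge4x^2-4x(\alpha+y).$$

If $|u|\le3b/4+1$, then $4x/5\le b/4$, and (8) yields

$$F_u(s)\le C\omega(u)\,e^{-|s-2u|+by/4}.\tag{9}$$

For $s\in T$ we have $y=0$, and (9) holds for every $u$. Thus $\sigma\le C\omega$. When $|u|\le R$, the set $T$ contains a unit cube within bounded distance of $2u$, so $\sigma(u)\ge cv(u)$. This proves $I\asymp J$.

**Lemma 1.** *For fixed $A,\eta>0$, $\lambda(U)/\eta^p\to1$ uniformly over axis-parallel cubes $U$ of side $\eta$ within distance $Ab$ of the origin. Consequently, uniformly in $z$ and $u$,*

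$$\int_Ke^{-|s-z|}d\lambda\le C,\qquad\int_Ke^{-|s-z|-b|r(s)-b|/4}d\lambda\to0,\qquad\int_TF_u^2\,d\lambda=\sigma(u)^2+o(v(u)^2).\tag{10}$$

*Proof.* Take any sequence of such cubes, with centres $z$. By Assumption 1, the tilted law $e^{z\cdot s}\mu(ds)/Z(z)$ equals $\{1+o(1)\}\varphi(s-z)\lambda(ds)$. Under this law, $s-z$ has moment generating function

$$w\mapsto e^{-w\cdot z}Z(z+w)/Z(z)\to e^{|w|^2/2}.$$

It therefore converges weakly to a standard normal vector. Integrating the bounded, almost everywhere continuous function $1_{U-z}/\varphi$ proves the first claim.

Tiling by unit cubes gives the first part of (10). Now tile by cubes of side $\eta$. Those meeting $\{|r-b|\le\eta\}$ lie in $m$ spherical shells of thickness $O(\eta)$, so they contribute $O(\eta)$ to $\int_K e^{-|s-z|}d\lambda$. On the remaining cubes, $e^{-b|r-b|/4}\le e^{-b\eta/4}$. Each remaining cube lies inside or outside $T$, so (8) gives

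$$\Big|\int_TF_u^2\,d\lambda-\sigma(u)^2\Big|\le\{C\eta+o(1)\}v(u)^2.$$

Letting $N\to\infty$ and then $\eta\to0$ proves the other two parts. ∎

### A.2 Error of the Importance Sampling Estimates

Write $X=X'+X''$, where $X'$ is the centred sum of the terms $(\kappa F_u1_T)(s_l)$.

**Lemma 2.** *Uniformly in $|u|\le3b/4+1$,*

$$E|X''(u)|=o(\omega(u)),\qquad EX'(u)^2\le C\omega(u)^2,$$

$$E|X'(u)|=\sqrt{2/\pi}\,\sigma(u)+o(v(u))+O(e^{-|u|^2/2}).$$

*The variances of $\int_DX'$ and $\int_D|X'|$ are at most $CJ\max_{|u|\le R}v(u)$.*

*Proof.* By (4),

$$E|X''(u)|\le2\int_{K\setminus T}\kappa^{-1}F_u\,d\lambda+2\sqrt Ne^{-|u|^2}\int_{K^c}e^{u\cdot s}d\mu .$$

The first term is $o(\omega(u))$ by (5), (9) and (10). Chernoff's bound in each coordinate gives $\mu(K^c)\le Ce^{-2b^2}$. By Cauchy–Schwarz and $Z(2u)\le Ce^{2|u|^2}$, the second term is at most $Ce^{-3b^2/4}$. This is $o(\omega(u))$, since $\omega(u)\ge e^{-3b^2/64-Cb}$.

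The variance of $X'(u)$ is $\int_TF_u^2d\lambda$ minus a nonnegative term bounded by $e^{-2|u|^2}Z(u)^2\le Ce^{-|u|^2}$. By (9) and (10), its standard deviation is at most $C\omega(u)$ and equals $\sigma(u)+o(v(u))+O(e^{-|u|^2/2})$. The third absolute moments of its summands total at most

$$8\int_T\kappa F_u^3\,d\lambda=o(v(u)^3).\tag{11}$$

Along any sequence of points $u$, pass to a subsequence on which the variance of $X'(u)/v(u)$ converges. If the limit is zero, so is the limit of $E|X'(u)|/v(u)$. Otherwise Lyapunov's theorem applies, and the bounded variance gives uniform integrability. In both cases $E|X'(u)|$ is $\sqrt{2/\pi}$ times the standard deviation, up to $o(v(u))$.

Finally, replacing one draw $s$ by $s'$ changes either integral by at most $g(s)+g(s')$, where

$$g(s)=1_T(s)\kappa(s)\int F_u(s)\,du=C\,1_T(s)\kappa(s)q(s)^{-1/2}.$$

The Efron–Stein inequality bounds each variance by $2NEg(s_1)^2=C\int_Tq^{-1}d\lambda$. By Lemma 1 and (6), this is at most $C\int_{|u|\le R}v^2$. ∎

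### A.3 Error of the Posterior

**Lemma 3.**

$$2(2\pi)^{p/2}\sqrt N\,\varepsilon_N=\int_D\Big|X'(u)-\varphi(u)\int_DX'\Big|\,du+o_P(J).\tag{12}$$

*Proof.* For $|u|\le3b/4+1$, Lemma 2 gives

$$E\big|\hat Z(u)/Z(u)-1\big|\le Ce^{-b^2/4+|u|^2/2}\omega(u)\le e^{-b^2/64+Cb}.$$

Here we used that $z^2/2-\frac34(z-b/2)_+^2$ increases on $[0,3b/2]$ and equals $15b^2/64$ at $z=3b/4$. A grid of mesh $1/b$ has $O(b^{2p})$ points in this ball. A union bound shows that $\log\hat Z(u)-|u|^2/2=o_P(1)$ uniformly on the grid.

Convexity extends this to all of $D$. Indeed, for $u\in D$ the function $z\mapsto\log\hat Z(z)-u\cdot z+|u|^2/2$ is convex, and is uniformly $o_P(1)$ at grid points within $C/b$ of $u$. It is therefore at most $o_P(1)$ on the cells near $u$. Writing the nearest grid point as the midpoint of $u$ and its reflection gives the lower bound at $u$.

With probability tending to one, convexity along rays now gives $\log\hat Z(u)\ge(3b/8-1)|u|-1$ outside $D$. The same bound holds for $\log Z$. Therefore

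$$\int_{D^c}\Big(\frac\rho Z+\frac\rho{\hat Z}\Big)\le e^{-9b^2/32+Cb}=o(N^{-1/2}).$$

It follows that both $\int\rho/Z$ and $\int\rho/\hat Z$ tend in probability to $(2\pi)^{p/2}$, and that $\|\pi-\varphi\|_1\to0$.

Let $\Delta=\rho/Z-\rho/\hat Z$. Uniformly on $D$, we have $\sqrt N\Delta=\{1+o_P(1)\}X$. Lemma 2 and (7) give $\int_D|X'|=O_P(J)$ and $\int_D|X''|=o_P(J)$. Hence $\|\sqrt N\Delta-X'1_D\|_1=o_P(J)$. Substituting in the identity

$$\pi-\hat\pi=\frac{\Delta-\pi\int\Delta}{\int\rho/\hat Z}\tag{13}$$

proves (12). ∎

*Proof of Theorem 1(b).* Condition (3) forces $J\to\infty$. Integrate the formula for $E|X'(u)|$ over $|u|\le R+M$ using (6), bound the rest by (7), and then let $M\to\infty$. This gives

$$E\int_D|X'|=\sqrt{2/\pi}\,I+o(J).$$

By (3), both variances in Lemma 2 are $o(J^2)$. Thus $\int_DX'=o_P(J)$ and $\int_D|X'|=\sqrt{2/\pi}\,I+o_P(J)$. Now apply (12).

*Proof of Theorem 1(a).* The upper bound follows from (12). For the lower bound, part (b) and passage to subsequences allow us to assume that $\max_{|u|\le R}v\ge cJ$.

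Fix $\gamma>0$ and a large $M$. Moving a maximiser outwards by at most $M$, we find $u_0$ with $M\le|u_0|\le R$ and $v(u_0)\ge ce^{-\alpha M}J$. Let $B$ be the unit ball about $u_0$, and put $W=v(u_0)^{-1}\int_BX'$.

The variable $W$ is a sum of independent centred terms. Their third absolute moments total $o(1)$, by (11) and Jensen's inequality. Since $T$ contains a unit cube within bounded distance of $2u_0$, Lemma 1 gives

$$\operatorname{Var}W\ge c_1-Ce^{-(|u_0|-1)^2+2\alpha|u_0|}\ge c_1/2,$$

with $c_1>0$ independent of $M$. Lyapunov's theorem yields $\limsup P(|W|\le\gamma)\le C\gamma$. For large $M$ we also have

$$v(u_0)^{-1}E\Big|\int_B\varphi\int_DX'\Big|\le Ce^{-(M-1)^2/2+\alpha M}\le\gamma^2.$$

So, with probability at least $1-C\gamma$, the part of the integral in (12) over $B$ is at least $\gamma v(u_0)/2$. This is a fixed positive multiple of $J$. Since $\gamma$ is arbitrary, the lower bound follows. ∎

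## B Proof of Theorem 2

We perturb the Gaussian model by amounts that the draws cannot resolve. Scale $q$ so that $\int q\varphi=1$. For the models below, the correct scaling differs from this by a factor $1+o(1)$, which does not affect $\bar\varepsilon_N$ asymptotically. Fix a small $\gamma>0$.

### B.1 Construction of the Models

Tile $\mathbb R^p$ by cubes of side $\eta$ and keep those contained in $\{r\le b-\eta\}$. Let $\chi_i$ be their indicators, normalised in $L_2(ds)$. Let $\ell(u)$ be the vector of coefficients $\int F_u\chi_i\,ds$ for the kept cubes within distance $L$ of $2u$. It has at most $n_0=n_0(\eta,L)$ entries.

By (8) and the shell estimate in Lemma 1, the $L_2$ distance from $F_u1_T$ to the span of these $\chi_i$ is at most $C(\sqrt\eta+e^{-L})v(u)$. Hence

$$\sigma(u)\ge|\ell(u)|\ge\sigma(u)-C(\sqrt\eta+e^{-L})v(u).$$

By (6) and (7), we can fix $\eta$ and $L$ so that $\int|\ell(u)|\,du\ge(1-\gamma)I$. Since $I\to\infty$, we can then choose $M_N\to\infty$ slowly enough that

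$$\int_{|u|\ge M_N}|\ell(u)|\,du\ge(1-2\gamma)I.\tag{14}$$

Consider an auxiliary problem. At most $n_0$ independent variables $\zeta_i$ with law $\nu$ are observed with independent standard normal errors, and $\ell\cdot\zeta$ is estimated under absolute loss. For $\nu=\mathcal N(0,\tau^2)$, the Bayes risk is $\sqrt{2/\pi}\,|\ell|\,\tau/\sqrt{1+\tau^2}$. By Fatou's lemma, the Bayes risk is lower semicontinuous in $(\nu,\ell)$, with weak convergence for $\nu$. Take $\tau$ large, discretise, and use compactness of the unit sphere. This gives a symmetric, finitely supported $\nu$ whose Bayes risk is at least

$$(1-\gamma)\sqrt{2/\pi}\,|\ell|\quad\text{for every }\ell.\tag{15}$$

Give each kept cube an independent $\zeta_i\sim\nu$, and define

$$\mu_\zeta(ds)\propto\Big\{1+\kappa(s)\sum_i\zeta_i\chi_i(s)\Big\}\varphi(s)\,ds .$$

By (5), the factor in braces tends to one uniformly in $s$ and $\zeta$. Every sequence of these models therefore satisfies Assumption 1.

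Put $Y_\zeta(u)=\sum_i\zeta_i\int F_u\chi_i\,ds$. The normalising function of $\mu_\zeta$ is proportional to

$$e^{|u|^2/2}+N^{-1/2}e^{|u|^2}Y_\zeta(u)=\{1+o(1)\}e^{|u|^2/2}.$$

The reciprocal of this expression is $e^{-|u|^2/2}-\{1+o(1)\}N^{-1/2}Y_\zeta(u)$, uniformly in $u$ and $\zeta$. By (7) and (9), $\int|Y_\zeta|\le CJ$. Bessel's inequality, (6) and (3) give

$$E\Big(\int Y_\zeta\Big)^2\le C\int_Tq^{-1}ds=o(J^2).$$

Normalising as in (13), the posteriors $\pi_\zeta$ satisfy, for a constant $C_1$,

$$\|\pi_\zeta-\varphi\|_{TV}\le C_1\bar\varepsilon_N,\qquad E\big\|(2\pi)^{p/2}\sqrt N(\varphi-\pi_\zeta)-Y_\zeta\big\|_1=o(J).\tag{16}$$

### B.2 Error of an Arbitrary Rule

Fix $u$ with $|u|\ge M_N$. Reveal to the rule every $\zeta_i$ except those indexed by $\ell(u)$, and call the hidden vector $\zeta'$. Let $E_0$ denote expectation under the sampling law with $\zeta'=0$. For hidden indices, uniformly in $u$ and the revealed values,

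$$\sup|\kappa\chi_i|\to0,\qquad NE_0(\kappa^2\chi_i\chi_j)\to1_{\{i=j\}},$$

$$\sqrt NE_0(\kappa\chi_i)=\{1+o(1)\}\int\sqrt{q\varphi}\,\chi_i\,ds\to0.$$

The last limit holds because these cubes move to infinity. With $f=\sum\zeta_i'\chi_i$, the log-likelihood ratio of the draws is

$$\sum_l\log\{1+\kappa(s_l)f(s_l)\}-N\log\{1+E_0(\kappa f)\}=\zeta'\cdot G_N-\tfrac12|\zeta'|^2+o_P(1).$$

Here $G_N$ is the vector of centred sums of the $\kappa\chi_i$, which is asymptotically standard normal by Lindeberg's theorem. The likelihood ratios thus converge jointly to those of the auxiliary problem.

Write $\Lambda(\zeta')$ for the likelihood ratio. The conditional Bayes risk for estimating $Y_\zeta(u)$ is

$$E_0\min_{z\in\mathbb R}\sum_{\zeta'}P(\zeta')\,|z-\ell(u)\cdot\zeta'|\,\Lambda(\zeta').$$

The minimum is a nonnegative continuous function of $\ell(u)$ and finitely many likelihood ratios. Pass to subsequences on which the number of hidden indices is constant and $\ell(u)/|\ell(u)|$ converges. Fatou's lemma and (15) then show that the risk is at least $(1-2\gamma)\sqrt{2/\pi}\,|\ell(u)|$, uniformly for large $N$.

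Apply this to the estimator $(2\pi)^{p/2}\sqrt N\{\varphi(u)-\tilde\pi(u)\}$ and integrate over $u$. By (14) and (16), every rule satisfies

$$E\|\tilde\pi-\pi_\zeta\|_{TV}\ge(1-5\gamma)\bar\varepsilon_N .$$

Now modify the rule by returning $\varphi$ whenever $\|\tilde\pi-\varphi\|_{TV}>2C_1\bar\varepsilon_N$. By (16), this never increases the error, and it bounds the error by $3C_1\bar\varepsilon_N$. The last display applies to the modified rule. Its error, and hence the original error, is therefore at least $(1-6\gamma)\bar\varepsilon_N$ with probability at least $\gamma/(3C_1)$. This holds on average over $\zeta$, so for each large $N$ it holds for some $\zeta$. Replacing $\gamma$ by $\gamma/6$ completes the proof. ∎

## C Proofs of Corollaries 1 and 2

### C.1 A Single Reference Point

Write $a=a_1$, so that $q(s)=e^{a\cdot s}/Z(a)$. Let $G$ be standard normal in $\mathbb R^p$. Completing the square gives, uniformly in $z$,

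$$\sigma(a+z)=\{1+o(1)\}\,e^{-a\cdot z-\delta^2/2}\,P(|2z+G|\le2R)^{1/2}.$$

When $|z|=R+x$, the probability is at most $\Phi(-2x)$, and for fixed $x$ it tends to this value.

If $\delta R\to0$, rescale $z$ by $R$ and apply dominated convergence. This gives $I\sim\pi^{p/2}R^p/\Gamma(1+p/2)$.

If $\delta$ is bounded away from zero, Laplace's method shows that the integral of $e^{-a\cdot z}$ over the sphere $|z|=t$ is asymptotic to $(2\pi t/\delta)^{(p-1)/2}e^{\delta t}$. It is bounded by $C(1+t)^{(p-1)/2}e^{\delta t}$ for all $t\ge0$. Dominated convergence in $x=t-R$ gives

$$I\sim e^{\delta R-\delta^2/2}(2\pi R/\delta)^{(p-1)/2}\int e^{\delta x}\sqrt{\Phi(-2x)}\,dx.$$

Since $\max_{|u|\le R}v\asymp e^{\delta R}$ and $J\asymp I$, condition (3) holds in both parts of Corollary 1. Theorem 1(b) gives the result. ∎

### C.2 Umbrella Sampling

We have $v(u)\asymp e^{-h_H(u)}$, where $h_H(u)=\max_ja_j\cdot u$. Let $\mathcal L$ be the $k$-dimensional subspace parallel to the face in the statement. The normal cone $\mathcal C$ of $H$ at $a^*$ is full-dimensional in $\mathcal L^\perp$ and contains $-a^*$.

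Write $u=z+w$ with $z\in\mathcal L$ and $w\in\mathcal L^\perp$. Since $a^*$ is relatively interior to its face, $h_H(u)\ge a^*\cdot w+c|z|$. For $w\in\mathcal C$, we also have $h_H(u)\le a^*\cdot w+\alpha|z|$. Hence

$$c\int_{w\in\mathcal C,\ |w|\le R-1}e^{-a^*\cdot w}dw\ \le\ J\ \le\ C\int_{w\in\mathcal L^\perp,\ |w|\le R}e^{-a^*\cdot w}dw,$$

where both integrals equal one if $k=p$.

If $\delta=0$, both sides have order $R^{p-k}$. If $\delta>0$, the right side has order $e^{\delta R}R^{(p-k-1)/2}$, as in C.1. By convexity, the directions in $\mathcal C$ within $R^{-1/2}$ of $-a^*/\delta$ have spherical measure at least $cR^{-(p-k-1)/2}$. Integrating over these directions and $R-2\le|w|\le R-1$ gives the same order on the left. Theorem 1(a) completes the proof. ∎

## D Proof of Theorem 3

Constants in this section do not depend on $p$. Keep $b=\sqrt{2\log N}$, and put $x=|u|-\sqrt p$. Under $\varphi$, the law of $x$ tends to $\mathcal N(0,\frac12)$.

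For a unit vector $w$, let $\mu_w$ be the law of $w\cdot s$. These laws satisfy Assumption 1 in dimension one, uniformly in $w$. The first claim of Lemma 1, and the normal limit for tilted laws in its proof, therefore hold for them uniformly. Chernoff's bound also gives, for fixed $\eta>0$,

$$\sup_wP\big(\max_lw\cdot s_l>b+\eta\big)\le Ne^{-(b+\eta)^2/2+o(1)}\to0.\tag{17}$$

### D.1 The Case $t>-\infty$

Here $p\le Cb^2$. Let $\mu_N$ be the empirical law of the draws. The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993), applied to half-spaces $B$, states that

$$P\Big(\sup_B\frac{\mu(B)-\mu_N(B)}{\sqrt{\mu(B)}}>z\Big)\le4(2N+1)^{p+1}e^{-Nz^2/4}.$$

With $z=b^3/\sqrt N$, the right side tends to zero.

Fix $\eta\in(0,1]$. Lemma 1, applied to the interval $(b-\eta,b-\eta/2)$, shows that every half-space $\{w\cdot s>y\}$ with $y\le b-\eta$ has mass at least $c_\eta e^{b\eta/2}/N$. With probability tending to one, all these half-spaces therefore satisfy $\mu_N(B)\ge\{1-o(1)\}\mu(B)$. Integrating against $|u|e^{|u|y}dy$ gives, simultaneously for all $u=|u|w\neq0$,

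$$\hat Z(u)\ge\{1-o(1)\}\int_{y\le b-\eta}e^{|u|y}\mu_w(dy).\tag{18}$$

For $|u|\le2b$, the integral equals $Z(u)\{\Phi(b-\eta-|u|)+o(1)\}$, uniformly.

We first derive an integrable bound. Take $\eta=1$. For $|u|\le b$, the integral in (18) is at least $ce^{|u|^2/2}$. For $|u|\ge b$, restricting it to $[b-2,b-1]$ and applying Lemma 1 bounds it below by $c\exp\{|u|^2/2-(|u|-b+2)^2/2\}$. The integral is also a lower bound for $Z(u)$. Since $|u|-b\le x+C$, with probability tending to one,

$$f(u):=\frac{\rho(u)e^{|u|^2/2}}{Z(u)}\le Ce^{(x+C)_+^2/2},\qquad \hat f(u):=\frac{\rho(u)e^{|u|^2/2}}{\hat Z(u)}\le Ce^{(x+C)_+^2/2}\tag{19}$$

for all $u$. Under $\varphi$, the density of $x$ on $x>0$ is at most

$$C\exp\{p\log(1+x/\sqrt p)-\sqrt p\,x-x^2/2\}\le C\exp\{-x^2/2-\tfrac14\min(x^2,\sqrt p\,x)\}.$$

The bound in (19) is therefore uniformly integrable under $\varphi$ for large $p$.

Next we identify the limit on $|x|\le M$. By (18), with probability tending to one,

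$$\hat Z(u)/Z(u)\ge\Phi(b-\eta-|u|)-o(1).$$

By (17), with probability tending to one this ratio is unchanged if draws with $w\cdot s_l>b+\eta$ are omitted from the sum. The truncated ratio is nonnegative and has mean $\Phi(b+\eta-|u|)+o(1)$. Its mean thus exceeds its high-probability lower bound by $O(\eta)+o(1)$. Letting $\eta\to0$, we conclude that $\hat Z(u)/Z(u)-\Phi(t-x)\to0$ in probability, at a rate uniform over these $u$.

Fubini's theorem and (19) now give

$$\int\Big|\hat f-\frac1{\Phi(t-x)}\Big|\varphi\,du\xrightarrow{P}0,\qquad\int|f-1|\varphi\,du\to0.$$

Here we used that $1/\Phi(t-x)$ also obeys a bound of the form (19). Since $\hat\pi\propto\hat f\varphi$ and $\pi\propto f\varphi$, normalising proves $\varepsilon_N\to\Psi(t)$. This includes $t=\infty$.

### D.2 The Case $t=-\infty$

The bound on $f$ in (19) did not involve the draws, and its proof applies with $\sqrt p$ in place of $b$. So $\|\pi-\varphi\|_1\to0$ still holds.

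Call a direction $w$ good if $\max_lw\cdot s_l\le b+1$. By (17), the uniform measure of the good directions tends to one in probability. Fix $M>1$. Along a good direction, for large $N$,

$$\frac d{dz}\log\frac{z^{p-1}}{\hat Z(zw)}\ge\frac{p-1}z-(b+1)\ge0\qquad\text{for }0<z\le\sqrt p+M^2.$$

Let $B$ be the set of $u$ with good direction and $|x|\le M$. Comparing on each ray with the interval $M\le x\le M^2$, and using Assumption 2, gives

$$\hat\pi(B)\le\{1+o(1)\}\frac{2M}{M^2-M}$$

whenever $\hat\pi$ is proper. On the other hand, $\pi(B)\to P(|\xi|\le M)$ in probability. Letting $M\to\infty$ proves $\varepsilon_N\to1$. ∎
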